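# The exact convergence exponent of the continuous Gauss–Newton method in groundwater filtration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous regularized Gauss–Newton method in $H^2$, stopped by the discrepancy principle, for recovering $a$ in $-\operatorname{div}(a\nabla u)=f$, $u|_{\partial\Omega}=0$, from $L^2$ data in dimension two or three. The functions $a$ and $f$ are smooth and positive, and the initial error is small, smooth and compactly supported. Nothing is assumed about the critical points of $u$. We prove that the error is $O(\delta^\gamma)$ for every $\gamma<(4+d)/(12+d)$ and, for generic initial errors, for no $\gamma$ above this value. Here $d$ is the integrability exponent of the maximal stretching along the streamlines. In three dimensions $d$ is a global quantity: in an example, an arbitrarily small change of $f$ away from the critical points moves the convergence exponent from $11/27$ to $3/7$.

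**Keywords:** nonlinear inverse problems; continuous Gauss–Newton method; source conditions; converse results; gradient flows

**AMS Subject Classifications:** 65J20; 35R30; 37C10

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N=2,3$, be a bounded domain with $C^\infty$ boundary. We want to identify the coefficient $a=a^\dagger$ in

$$-\operatorname{div}(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega \tag{1.1}$$

from data $u^\delta$ with $\|u^\delta-u\|_{L^2}\le\delta$. From now on $u$ is the solution belonging to $a^\dagger$, and we assume that

$$a^\dagger,f\in C^\infty(\overline\Omega),\qquad a^\dagger>0,\quad f>0\quad\text{on }\overline\Omega. \tag{1.2}$$

Give $X=H^2(\Omega)$ the inner product $\langle g,h\rangle=\sum_{|\beta|\le2}\int_\Omega\partial^\beta g\,\partial^\beta h$, and let $F$ be the coefficient-to-solution map, with values in $Y=L^2(\Omega)$. Building on Hanke [7], Jin [9, Section 5] showed that

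$$\|(F'(a)-F'(\tilde a))h\|\le K\big(\|a-\tilde a\|\,\|F'(\tilde a)h\|+\|F'(\tilde a)(a-\tilde a)\|\,\|h\|\big) \tag{1.3}$$

for $h\in X$ and $a,\tilde a$ in some ball $B_\rho(a^\dagger)$.

The continuous version [9, 10] of Bakushinskii's method [1] computes the solution $a^\delta(t)$ of

$$\dot a=-\big(\alpha(t)I+F'(a)^*F'(a)\big)^{-1}\big(F'(a)^*(F(a)-u^\delta)+\alpha(t)(a-a_0)\big),\qquad a(0)=a_0. \tag{1.4}$$

It stops at the first time $t_\delta$ with $\|F(a^\delta(t_\delta))-u^\delta\|\le\tau\delta$. We fix $\tau>1$ and a positive $C^1$ function $\alpha$ with

$$\lim_{t\to\infty}\alpha(t)=0,\qquad 0\le-\frac{\alpha'}{\alpha}\le\frac14,\qquad \alpha(0)\ge\sup_{B_\rho(a^\dagger)}\|F'\|^2. \tag{1.5}$$

Put $T=F'(a^\dagger)$, $e_0=a_0-a^\dagger$ and

$$E(\delta)=\sup\big\{\|a^\delta(t_\delta)-a^\dagger\|:\ \|u^\delta-u\|\le\delta\big\}.$$

By [9, Theorem 4.3], $E(\delta)=O(\delta^{2\nu/(1+2\nu)})$ if $\|e_0\|$ is small and

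$$e_0\in\mathcal R\big((T^*T)^\nu\big),\qquad 0<\nu\le1/2. \tag{1.6}$$

Condition (1.6) is usually read as a smoothness assumption, but it is not examined in [9] for the problem (1.1). We ask which $\nu$ is available for $e_0\in C_c^\infty(\Omega)$, and how fast the method then actually converges.

The answer depends on the streamlines. Let $\Phi_t$ be the flow of $v=-\nabla u$, and let $t_*(x)\in(0,\infty]$ be the time at which the streamline from $x\in\Omega$ reaches $\partial\Omega$. We define

$$M(x)=\sup_{0\le t<t_*(x)}\|D\Phi_t(x)\|,\qquad d=\sup\Big\{q\ge0:\int_\Omega M^q\,dx<\infty\Big\}. \tag{1.7}$$

For instance, $u=(1-|x|^2)/2$ on the unit ball gives $M=1/|x|$ and $d=N$.

We will show that $1\le d\le N$, and that for small $e_0\in C_c^\infty(\Omega)$ the critical exponents in (1.6) and in $E(\delta)=O(\delta^\gamma)$ are

$$\nu_*=\frac{4+d}{16},\qquad \gamma_*=\frac{4+d}{12+d}. \tag{1.8}$$

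Smaller exponents are always attained. Larger ones fail for Baire-generic $e_0$ supported in any fixed superlevel set of $u$ whose interior contains the critical points. In particular, the rate $O(\sqrt\delta)$ generically fails. The critical points may be degenerate or nonisolated, and may be joined by streamlines in any way. For $N=2$, and for Morse–Smale flows, $d$ can be read off from the Hessians at the critical points. For $N=3$ we will see that this is impossible in general.

The use of characteristics for (1.1) goes back to Richter [15]. Source conditions for one-dimensional coefficient problems were interpreted in [6], and Hölder stability estimates are proved in [3]. Converse results for linear regularization are given in [13] and are related to Besov spaces in [8].

The closest work is statistical, since (1.6) measures how well the data determine the linear functional $\langle e_0,\cdot\rangle$. Nickl and Paternain [14] showed in model geometries that the range condition corresponding to $\nu=1/2$ fails for many smooth functionals, because of an obstruction along the streamlines. Liu, Chang and Hu [12] study the minimax estimation of such functionals in white noise. We claim no priority for the special cases in which $d$ reduces to a local quantity. Our contribution is the formula (1.8) for all data satisfying (1.2), its sharpness for the nonlinear method (1.4), and its nonlocal character.

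Section 2 gives a converse to the rate theorem of [9]. Section 3 turns it into a regularity criterion for a transport equation, and Section 4 expresses that regularity through $d$. In Section 5 we estimate $d$ and prove the main theorem. Section 6 contains the three-dimensional example.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. The constants $C,c>0$ may depend on the fixed data, including $e_0$, and on fixed exponents. They do not depend on the noise or on the variable points, times and scales.

## 2. A converse result for the evolution equation

By the maximum principle and Hopf's lemma, $u>0$ in $\Omega$ and $\partial_nu<0$ on $\partial\Omega$. It follows that $T$ is injective. Indeed, $Th=0$ means $\operatorname{div}(h\nabla u)=0$, and multiplication by $k=h/a^\dagger$ gives $\int_\Omega fk^2-\int_{\partial\Omega}a^\dagger k^2\partial_nu=0$.

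For $\varepsilon>0$ we set

$$R_\varepsilon=\varepsilon^2(\varepsilon^2I+T^*T)^{-1},\qquad \|h\|_\varepsilon^2=\|h\|^2+\varepsilon^{-2}\|Th\|^2,\qquad \omega(\varepsilon)=\|R_\varepsilon e_0\|_\varepsilon .$$

Spectral calculus gives

$$\omega(\varepsilon)^2=\langle e_0,R_\varepsilon e_0\rangle=\min_{w\in Y}\big(\|e_0-T^*w\|^2+\varepsilon^2\|w\|^2\big),\qquad |\langle e_0,h\rangle|\le\omega(\varepsilon)\|h\|_\varepsilon. \tag{2.1}$$

Moreover $\omega\le\|e_0\|$, $\omega(0+)=0$, and $\omega(\varepsilon)/\varepsilon$ is nonincreasing.

Let $\varepsilon(t)=\sqrt{\alpha(t)}$, let $a(t)$ solve (1.4) with $u^\delta=u$, and put $e(t)=a(t)-a^\dagger$. We use the following results of [9, Lemmas 2.2 and 4.1, Section 3, (4.10) and (4.11)].

**Lemma 2.1.** *There are $\rho_0,C_0>0$ such that the following holds for $0<\|e_0\|<\rho_0$. The solution $a(t)$ exists in $B_\rho(a^\dagger)$ for all $t\ge0$, and*

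$$\|e(t)\|_{\varepsilon(t)}\le C_0\,\omega(\varepsilon(t)). \tag{2.2}$$

*The stopping time $t_\delta$ is well defined, and for small $\delta$*

$$\|a^\delta(t_\delta)-a^\dagger\|\lesssim\|e(t_\delta)\|+\frac{\delta}{\varepsilon(t_\delta)},\qquad \|TR_{\varepsilon(t_\delta)}e_0\|\asymp\delta. \tag{2.3}$$

We decrease $\rho_0$ so that $KC_0\rho_0\le1/2$. The converse requires a lower bound for the error.

**Lemma 2.2.** *If $0<\|e_0\|<\rho_0$, then $\|R_{\varepsilon(t)}e_0\|\le\|e(t)\|+C\omega(\varepsilon(t))^2$ for all $t\ge0$.*

*Proof.* We suppress $t$ and write $S=F'(a)$, $w=F(a)-u-Se$ and $z=R_\varepsilon e_0$. From (1.3) and (2.2),

$$\|(S-T)h\|\le KC_0\,\varepsilon\omega\|h\|_\varepsilon\le\tfrac12\varepsilon\|h\|_\varepsilon,\qquad \|w\|\lesssim\varepsilon\omega^2.$$

Equation (1.4) reads $\dot e=-e+z+\zeta$, where

$$(\varepsilon^2I+S^*S)\zeta=S^*\big((T-S)z-w\big)+(T-S)^*Tz.$$

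Taking the inner product with $\zeta$ gives $\frac14\varepsilon^2\|\zeta\|_\varepsilon^2\lesssim\varepsilon^2\omega^2\|\zeta\|_\varepsilon$. Thus $\|\zeta\|\lesssim\omega^2$. Now

$$e(t)=\Big(e^{-t}I+\int_0^te^{s-t}R_{\varepsilon(s)}\,ds\Big)e_0+\int_0^te^{s-t}\zeta(s)\,ds.$$

The operator in brackets is a function of $T^*T$ that dominates $R_{\varepsilon(t)}$. By (1.5), $\omega(\varepsilon(s))\le e^{(t-s)/8}\omega(\varepsilon(t))$, so the last integral is $O(\omega(\varepsilon(t))^2)$. ∎

**Proposition 2.3.** *Let $0<\|e_0\|<\rho_0$ and $0<\theta<1$. Then $E(\delta)=O(\delta^{\theta/(1+\theta)})$ as $\delta\to0$ if and only if $\omega(\varepsilon)=O(\varepsilon^\theta)$ as $\varepsilon\to0$.*

*Proof.* Put $\gamma=\theta/(1+\theta)$. Suppose that $\omega(\varepsilon)\lesssim\varepsilon^\theta$. Choosing $\varepsilon=\|Th\|/\|h\|$ in (2.1) gives $|\langle e_0,h\rangle|\lesssim\|h\|^{1-\theta}\|Th\|^\theta$. We apply this to $h=R_\varepsilon e_0$ with $\varepsilon=\varepsilon(t_\delta)$. By (2.3) we get $\omega^2\lesssim\omega^{1-\theta}\delta^\theta$, that is, $\omega\lesssim\delta^\gamma$. Since (2.3) also gives $\delta/\varepsilon\lesssim\omega$, Lemma 2.1 yields $E(\delta)\lesssim\delta^\gamma$.

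Conversely, suppose that $E(\delta)\lesssim\delta^\gamma$. Let $\varepsilon=\varepsilon(t)$ be small. By (1.3) and (2.2), $\|F(a(t))-u\|\le C\varepsilon\omega(\varepsilon)$. We run the method with $u^\delta=u$ and $\delta=C\varepsilon\omega(\varepsilon)$. Then $t_\delta\le t$, so $\varepsilon':=\varepsilon(t_\delta)\ge\varepsilon$. By (2.3), $\varepsilon'\to0$ as $\varepsilon\to0$. Lemma 2.2 and (2.3) give

$$\|R_{\varepsilon'}e_0\|\lesssim\delta^\gamma+\|R_{\varepsilon'}e_0\|^2+(\delta/\varepsilon')^2.$$

The middle term can be absorbed, and hence

$$\|R_\varepsilon e_0\|\le\|R_{\varepsilon'}e_0\|\lesssim(\varepsilon\omega(\varepsilon))^\gamma+\omega(\varepsilon)^2.$$

For $Q(\varepsilon)=\varepsilon^{-\theta}\omega(\varepsilon)$, differentiation of (2.1) now shows that

$$\frac{d\log Q}{d\log\varepsilon}=1-\theta-\frac{\|R_\varepsilon e_0\|^2}{\omega^2}\ge1-\theta-C\big(Q^{-2/(1+\theta)}+\omega^2\big).$$

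This is positive whenever $\varepsilon$ is small and $Q$ is large. Therefore $Q$ stays bounded as $\varepsilon$ decreases to $0$. ∎

## 3. Reduction to a transport equation

We extend $u$ to a function in $C_c^\infty(\mathbb R^N)$, so that $\Phi_t$ is defined everywhere. Level sets of $u$ are always taken in $\overline\Omega$. Since $v$ points strictly outwards on $\partial\Omega$, an orbit crosses $\partial\Omega$ at most once, and $\Phi_1(\Omega)\supset\overline\Omega$. Put

$$\Omega_t=\Phi_{-t}(\Omega)=\{x\in\Omega:t_*(x)>t\},\qquad f_0=\min_{\overline\Omega} f/a^\dagger.$$

From $\operatorname{div}(a^\dagger v)=f$ and Liouville's formula, $\det D\Phi_t\gtrsim e^{f_0t}$ on $\Omega_t$. Consequently

$$|\Omega_t|\lesssim e^{-f_0t},\qquad \|z\circ\Phi_t\|_{L^2}\lesssim e^{-f_0t/2}\|z\|_{L^2}\quad\text{if }\operatorname{supp}z\subset\Phi_1(\Omega). \tag{3.1}$$

Let $L=\sum_{|\beta|\le2}(-1)^{|\beta|}\partial^{2\beta}$. For $g\in C_c^\infty(\Omega)$ we have $\langle g,h\rangle=\int_\Omega(Lg)h$ for all $h\in X$, and we define

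$$\psi[g]=-\int_0^\infty(Lg)\circ\Phi_s\,ds. \tag{3.2}$$

This function has compact support in $\Omega$, because $u$ decreases along streamlines. It solves $v\cdot\nabla\psi[g]=Lg$ in distributions. Since $|\psi[g]|\le t_*\|Lg\|_\infty$, (3.1) gives

$$\|\psi[g]\|_{L^p}\le C_p\|g\|_{C^4},\qquad 1\le p<\infty. \tag{3.3}$$

For $z\in L^2(\mathbb R^N)$ and $0<r\le1$ let

$$\mathcal K(z,r)=\big\|\min\{1,r^2(1+|\xi|^2)\}\,\hat z\big\|_{L^2}.$$

Then $r^2\|z\|_{L^2}\le\mathcal K(z,r)\lesssim\min\{\|z\|_{L^2},r^2\|z\|_{H^2}\}$. We write $\Delta_hz=z(\cdot+h)-z$ and $\Delta_h^2z=z(\cdot+h)-2z+z(\cdot-h)$. For $0<\sigma<2$, membership of $z$ in the Besov space $B^\sigma_{2,\infty}$ is equivalent to $\mathcal K(z,r)=O(r^\sigma)$, and also to $\|\Delta_h^2z\|_{L^2}=O(|h|^\sigma)$; see [2, Chapter 5].

Fix $m\in C_c^\infty$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,6$. Put $m_r=r^{-N}m(\cdot/r)$ and

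$$\mathcal C_rz=v\cdot\nabla(m_r*z)-m_r*(v\cdot\nabla z).$$

The next estimate is a quantitative form of the commutator lemma of Friedrichs and DiPerna–Lions [5].

**Lemma 3.1.** *For $j=0,2$ and $z\in L^2(\mathbb R^N)$ we have $\|\mathcal C_rz\|_{H^{-j}}\lesssim r^j\mathcal K(z,r)$.*

*Proof.* By density we may assume $z\in H^1$. Then

$$\begin{aligned}\mathcal C_rz(x)&=\int m_r(w)\big(v(x)-v(x-w)\big)\cdot\nabla z(x-w)\,dw\\&=\int\operatorname{div}_w\big[m_r(w)(v(x)-v(x-w))\big]z(x-w)\,dw.\end{aligned}\tag{3.4}$$

Expand $v(x)-v(x-w)$ in $w$ up to degree four. The remainder produces a kernel bounded by $Cr^{4-N}$ and supported in $|w|\le r$. Its contribution has $L^2$ norm at most $Cr^4\|z\|_{L^2}\le Cr^2\mathcal K(z,r)$.

Every other term is a fixed $C_c^\infty$ function times $r^{|\beta|-1}k_r*z$, where $k=\partial_i(w^\beta m)$ and $1\le|\beta|\le4$. The moment conditions give

$$|\hat k(r\xi)|\lesssim\min\{1,r^4|\xi|^4\}\le r^j(1+|\xi|^2)^{j/2}\min\{1,r^2(1+|\xi|^2)\},$$

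and the estimate follows. ∎

**Proposition 3.2.** *Let $0\ne e_0\in C_c^\infty(\Omega)$ and $\psi=\psi[e_0]$. Then $\omega(r^4)\asymp r^2\mathcal K(\psi,r)$ for small $r$.*

*Proof.* Put $\phi=Le_0$. Since $\phi\neq0$, we have $\psi\ne0$ and $\mathcal K(\psi,r)\gtrsim r^2$.

The operator $A=-\operatorname{div}(a^\dagger\nabla\cdot)$ is an isomorphism from $V=H^2(\Omega)\cap H_0^1(\Omega)$ onto $Y$, and $\langle Th,A\varphi\rangle_Y=\int_\Omega h\,v\cdot\nabla\varphi$ for $\varphi\in V$. We extend the elements of $V$ by zero. Then (2.1) and the Sobolev extension theorem give

$$\omega(r^4)\asymp\inf_{\varphi\in V}\Big(\|v\cdot\nabla\varphi-\phi\|_{H^{-2}(\mathbb R^N)}+r^4\|\varphi\|_{H^2(\Omega)}\Big). \tag{3.5}$$

For the upper bound take $\varphi=m_r*\psi\in C_c^\infty(\Omega)$. We have $r^2\|\varphi\|_{H^2}\lesssim\mathcal K(\psi,r)$ and

$$v\cdot\nabla\varphi-\phi=\mathcal C_r\psi+(m_r*\phi-\phi).$$

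The last term is $O(r^7)$ in $L^2$. Hence Lemma 3.1 gives $\omega(r^4)\lesssim r^2\mathcal K(\psi,r)$.

For the lower bound write $\omega=\omega(r^4)$, and choose $\varphi\in V$ for which the expression in (3.5) is $O(\omega)$. Let $\Sigma_r=\{x:\operatorname{dist}(x,\partial\Omega)\le r\}$. The function $z=m_r*\varphi-\psi$ is supported in $\Omega\cup\Sigma_r$ and satisfies

$$v\cdot\nabla z=m_r*(v\cdot\nabla\varphi-\phi)+(m_r*\phi-\phi)+\mathcal C_r\varphi=:G_1+G_2,$$

where $G_2=1_{\Sigma_r}\mathcal C_r\varphi$.

On $\Omega\setminus\Sigma_r$, the commutator does not change if $\varphi$ is replaced by an $H^2(\mathbb R^N)$ extension. Lemma 3.1 with $j=0$ therefore gives

$$\|G_1\|_{L^2}\lesssim r^{-2}\omega+r^7+r^2\|\varphi\|_{H^2(\Omega)}\lesssim r^{-2}\omega+r^7.$$

The first line of (3.4) and the trace theorem on the surfaces parallel to $\partial\Omega$ give

$$\|G_2\|_{L^2}\lesssim r\|\nabla\varphi\|_{L^2(\Sigma_{2r})}\lesssim r^{3/2}\|\varphi\|_{H^2(\Omega)}\lesssim r^{-5/2}\omega.$$

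By (3.1), $z=-\int_0^\infty(G_1+G_2)\circ\Phi_s\,ds$. Each orbit spends a time $O(r)$ in $\Sigma_r$. Using the Cauchy–Schwarz inequality in $s$ for the second term, we obtain

$$\|z\|_{L^2}\lesssim\|G_1\|_{L^2}+r^{1/2}\|G_2\|_{L^2}\lesssim r^{-2}\omega+r^7.$$

Finally, fix $\chi\in C_c^\infty(\Omega)$ with $\chi\psi=\psi$. Then $\psi=\chi(m_r*\varphi)-\chi z$, so

$$\mathcal K(\psi,r)\lesssim r^2\|\varphi\|_{H^2(\Omega)}+\|z\|_{L^2}\lesssim r^{-2}\omega+r^7.$$

The term $r^7$ can be absorbed on the left. ∎

**Corollary 3.3.** *Let $e_0\in C_c^\infty(\Omega)$, $0<\|e_0\|<\rho_0$ and $0<\sigma<2$. Then*

$$E(\delta)=O\big(\delta^{(2+\sigma)/(6+\sigma)}\big)\iff\psi[e_0]\in B^\sigma_{2,\infty},$$

$$e_0\in\mathcal R\big((T^*T)^{(2+\sigma)/8}\big)\iff\psi[e_0]\in H^\sigma.$$

*Proof.* The first equivalence follows from Propositions 2.3 and 3.2 with $\theta=(2+\sigma)/4$. By the spectral theorem, (1.6) with $\nu<1/2$ is equivalent to $\int_0^1\varepsilon^{-4\nu-1}\omega(\varepsilon)^2\,d\varepsilon<\infty$. For $\nu=(2+\sigma)/8$ this becomes $\int_0^1r^{-2\sigma-1}\mathcal K(\psi[e_0],r)^2\,dr<\infty$, which means $\psi[e_0]\in H^\sigma$. ∎

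## 4. Regularity estimates

Let $b_*>0$ be the smallest critical value of $u$ in $\Omega$. For $0<b<b_*$ we consider the Fréchet space

$$\mathcal D_b=\big\{g\in C_c^\infty(\Omega):\operatorname{supp}g\subset\{u\ge b\}\big\}.$$

Every element of $C_c^\infty(\Omega)$ lies in one of these spaces. We will show that the generic regularity of $\psi[g]$ for $g\in\mathcal D_b$ is $d/2$. There are two difficulties: $M$ involves only first derivatives of the flow, and the integral (3.2) may have cancellations. They are dealt with in Lemmas 4.1 and 4.2.

Fix $b$ and a small $\kappa>0$. For small $r>0$ put

$$t=\frac4{f_0}\log\frac1r,\qquad\eta=r^\kappa,\qquad G=\{x\in\Omega:u(x)>b/2,\ t_*(x)\le t\}. \tag{4.1}$$

By (3.1), $|\Omega_t|\lesssim r^4$. For $x\in G$ let $B_x$ be the largest closed ball centred at $x$ such that

$$|\Phi_s(y)-\Phi_s(x)|\le\eta\qquad\text{for }y\in B_x,\quad 0\le s\le t_*(x).$$

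Its radius $\ell(x)$ lies in $(0,\eta]$. For $y\in B_x$ the point $\Phi_{t_*(x)}(y)$ is within distance $\eta$ of $\partial\Omega$. Hence, for small $r$ and $g\in\mathcal D_b$,

$$|t_*(y)-t_*(x)|\le1,\qquad\psi[g](y)=-\int_0^{t_*(x)}Lg(\Phi_s(y))\,ds. \tag{4.2}$$

The following proof approximates the flow by polynomials of bounded degree, an idea taken from Yomdin [16].

**Lemma 4.1.** *Let $r$ be small, $x\in G$ and $\ell=\ell(x)$. Then:*

*(i) $M(x)\lesssim\eta/\ell$;*

*(ii) $B_x$ contains a ball $B_x'$ of radius $c\ell$ on which $M\gtrsim\eta/\ell$;*

*(iii) $|D^2\psi[g]|\lesssim t\eta\ell^{-2}\|g\|_{C^6}$ on $B_x$ for all $g\in\mathcal D_b$.*

*Proof.* We first show that

$$\|D^j\Phi_s\|\lesssim\eta\ell^{-j}\quad\text{on }B_x,\qquad j=1,2,\quad0\le s\le t_*(x). \tag{4.3}$$

Let $\Lambda=\sup\|Dv\|$. Gronwall's inequality and induction give $\|D^j\Phi_s\|\le C_je^{j\Lambda s}$ for all $j\ge1$. By (4.1) there is an integer $n$, independent of $r$, with $e^{\Lambda t/n}\le\eta^{-1/2}$. Fix $s$ and define

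$$x_i=\Phi_{is/n}(x),\qquad y_i(w)=\frac{\Phi_{is/n}(x+\ell w)-x_i}{\eta},\qquad\Gamma_i(w)=\frac{\Phi_{s/n}(x_{i-1}+\eta w)-x_i}{\eta}.$$

Then $y_i=\Gamma_i\circ y_{i-1}$, $|y_i|\le1$ on the unit ball, and $\|D^j\Gamma_i\|\le C_j\eta^{j/2-1}$ everywhere.

Let $k=7n+2$, and let $Q_i$ be the Taylor polynomial of $\Gamma_i$ at $0$ of degree $k-1$. Define polynomials $P_0=y_0$ and $P_i=Q_i\circ P_{i-1}$. As long as $|P_{i-1}|\le2$, we have on the unit ball

$$\|y_i-P_i\|_\infty\lesssim\eta^{-1/2}\|y_{i-1}-P_{i-1}\|_\infty+\eta^{k/2-1}.$$

For small $r$, induction gives $\|y_i-P_i\|_\infty\lesssim\eta^{3n}$ and $|P_i|\le2$ for all $i\le n$.

The degree of $P_n$ is at most $k^n$, which does not depend on $r$. Thus $\|P_n\|_{C^3}\lesssim1$. Since $\ell\le\eta$, we also have $\|y_n\|_{C^3}\lesssim e^{3\Lambda t}\le\eta^{-3n/2}$. By interpolation,

$$\|y_n-P_n\|_{C^2}\lesssim\|y_n-P_n\|_\infty^{1/3}\|y_n-P_n\|_{C^3}^{2/3}\lesssim1.$$

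Hence $\|y_n\|_{C^2}\lesssim1$, which is (4.3).

Assertions (i) and (iii) follow from (4.2) and (4.3). By the maximality of $B_x$ and the mean value inequality, $\|D\Phi_s(y)\|\ge\eta/\ell$ for some $y\in B_x$ and $s\le t_*(x)$. By (4.3) with $j=2$, we have $\|D\Phi_s\|\ge\eta/(2\ell)$ on a ball of radius $c\ell$ inside $B_x$. On that ball $\|D\Phi_s\|\lesssim M$ by (4.2). This proves (ii). ∎

We will use the following consequence of Vitali's covering lemma.

**(V)** If $A\subset G$, and $Z\cap B_x$ contains a ball of radius $c\ell(x)$ for every $x\in A$, then $|A|\lesssim|Z|$.

**Lemma 4.2.** *Let $0<b_1<b_*$ and $k\in\mathbb N$. There is $C$ with the following property. If $t\ge2$, $y\in\Omega$, $t_*(y)\le t$ and $M(y)\ge C$, then some $g\in\mathcal D_{b_1}$ satisfies*

$$\|g\|_{C^k}\le1,\qquad|\nabla\psi[g](y)|\ge t^{-C}M(y).$$

*Proof.* Fix $b_2\in(b_1,b_*)$, write $x(s)=\Phi_s(y)$, and let $s_1$ be the first time with $u(x(s))\le b_2$. On $\{u\le b_2\}$ we have $|v|\ge c_1>0$, so $t_*(y)-s_1$ is bounded. Hence there is a unit vector $\xi_0$ such that $J(s)=D\Phi_s(y)\xi_0$ satisfies $\max_{[0,s_1]}|J|\gtrsim M(y)$.

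We first find a time at which $J$ is large and $v$ is not too small. We have $\dot J=HJ$ with the symmetric matrix $H=Dv(x(s))$. With $\hat J=J/|J|$,

$$(\log|J|)''=\dot H\hat J\cdot\hat J+2\big(|H\hat J|^2-(H\hat J\cdot\hat J)^2\big)\ge-C|v(x(s))|.$$

On a subinterval of $[0,s_1]$ where $|v(x(s))|<c_1t^{-2}$, the function $\log|J|$ therefore exceeds the larger of its endpoint values by at most a constant. Since $|J(0)|=1$ and $M(y)$ is large, there is $s_0\le s_1$ such that, with $x_0=x(s_0)$,

$$|J(s_0)|\gtrsim M(y),\qquad|v(x_0)|\ge c_1t^{-2}.$$

The largeness of $M(y)$ also forces $s_0\ge1$.

Both $J$ and $v(x(s))$ solve the variational equation, so their lengths change by bounded factors on $|s-s_0|\le c$. This arc can be parametrized by $u$, and it covers the levels $|u-u_0|\le c't^{-4}$, where $u_0=u(x_0)\ge b_2$. By monotonicity, no other part of the streamline meets these levels.

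Next we construct a right-hand side that detects $J(s_0)$. Let $A$ be a large constant. By rescaling a fixed function, choose a smooth nondecreasing $\beta$ that equals $0$ below $u_0-t^{-A}$ and $1$ above $u_0+t^{-A}$. Put $\xi=J(s_0)/|J(s_0)|$, $\mu=\xi\cdot\nabla u(x_0)$ and

$$\phi=\mu\beta(u)+|\nabla u(x_0)|^2\,\xi\cdot(x-x_0)\,\beta'(u)\in\mathcal D_{b_1}.$$

Let $I=\nabla u\cdot J/|\nabla u|^2$ on the arc. A change of variables and an integration by parts give

$$\int_0^\infty\nabla\phi(x(s))\cdot J(s)\,ds=\int\beta'(u)\,\Gamma(u)\,du,$$

where

$$\Gamma=\mu I+|\nabla u(x_0)|^2\Big(\frac{\xi\cdot J}{|\nabla u|^2}-\frac{d}{du}\big[\xi\cdot(x-x_0)\,I\big]\Big).$$

Since $dx/du=\nabla u/|\nabla u|^2$, we have $\Gamma(u_0)=|J(s_0)|$. Since $|\nabla u|\gtrsim t^{-2}$ on the arc, $|\Gamma'|\le t^{C_1}|J(s_0)|$ with $C_1$ independent of $A$. For large $A$ the integral is therefore at least $|J(s_0)|/2$.

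It remains to find $g\in\mathcal D_{b_1}$, with $C^k$ norm bounded by a power of $t$, such that $\nabla Lg=\nabla\phi$ along the streamline. Because $L1=1$, the function $\phi-\mu L(\beta(u))$ is supported in the layer $|u-u_0|\le t^{-A}$. The streamline meets this layer only within distance $Ct^{2-A}$ of $x_0$.

In a ball of radius $ct^{-2}$ about $x_0$ the arc is a graph over its tangent line. In that ball there is thus a smooth function $\zeta$ that vanishes on the arc, satisfies $|\nabla\zeta|\ge1$, and has derivatives bounded by powers of $t$. Let $\phi_0$ be the product of $\phi-\mu L(\beta(u))$ with a standard cutoff that is supported in this ball and equals one on the concentric ball of half the radius.

Put $\varpi=\sum_{i\le j}(\partial_i\zeta\,\partial_j\zeta)^2$, so that $\varpi\ge c$. Leibniz's rule defines smooth functions $\phi_1,\phi_2$, supported in $\operatorname{supp}\phi_0$, with

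$$L\Big(\frac{\zeta^4\phi_0}{24\varpi}\Big)=\phi_0+\zeta\phi_1,\qquad L\Big(\frac{\zeta^5\phi_1}{120\varpi}\Big)=\zeta\phi_1+\zeta^2\phi_2.$$

The gradient of $\zeta^2\phi_2$ vanishes along the streamline. Therefore

$$g=\mu\beta(u)+\frac{\zeta^4\phi_0}{24\varpi}-\frac{\zeta^5\phi_1}{120\varpi}$$

has the required properties. It satisfies $|\nabla\psi[g](y)\cdot\xi_0|\ge|J(s_0)|/2$, and normalizing $g$ completes the proof. ∎

**Proposition 4.3.** *Let $0<b<b_*$ and $0<\sigma<2$.*

*(i) If $2\sigma<d$, then $\psi[g]\in B^\sigma_{2,\infty}$ for all $g\in\mathcal D_b$.*

*(ii) If $2\sigma>d$, then $\{g\in\mathcal D_b:\psi[g]\in B^\sigma_{2,\infty}\}$ is meagre in $\mathcal D_b$.*

*Proof.* (i) Choose $q$ with $2\sigma<q<\min\{d,4\}$, and use (4.1) with $r=|h|$. Lemma 4.1(ii), (V) and Chebyshev's inequality give

$$|\{x\in G:\ell(x)\le\lambda\}|\lesssim|\{M\ge c\eta/\lambda\}|\lesssim(\lambda/\eta)^q.$$

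If $\ell(x)>r$, then $|\Delta_h^2\psi[g](x)|\lesssim t\,(r/\ell(x))^2$ by Lemma 4.1(iii). The integral of $|\Delta_h^2\psi[g]|^2$ over these points is at most

$$Ct^2\sum_{j\ge0}2^{-4j}(2^jr/\eta)^q\lesssim t^2r^{(1-\kappa)q}.$$

The rest of the support of $\Delta_h^2\psi[g]$ lies in $\Omega_t\cup\{x\in G:\ell(x)\le r\}$, a set of measure $O(r^{(1-\kappa)q})$. By (3.3) and Hölder's inequality it contributes $O(r^{(1-\kappa)q(1-2/p)})$. For small $\kappa$ and large $p$, both contributions are $O(r^{2\sigma})$.

(ii) Suppose that the set is not meagre. By the Banach–Steinhaus theorem there is $k_0\ge6$ such that

$$\|\Delta_h^2\psi[g]\|_{L^2}\lesssim|h|^\sigma\|g\|_{C^{k_0}},\qquad g\in\mathcal D_b.$$

Choose $q$ with $d<q<2\sigma$. Interpolation with (3.3) gives $\|\Delta_h^2\psi[g]\|_{L^4}\lesssim|h|^{q/4}\|g\|_{C^{k_0}}$. Since $q/4<1$, first and second differences define equivalent norms on $B^{q/4}_{4,\infty}$, by Marchaud's inequality [2, Chapter 5]. Thus

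$$\|\Delta_h\psi[g]\|_{L^4}\lesssim|h|^{q/4}\|g\|_{C^{k_0}}. \tag{4.4}$$

The function in Lemma 4.2 depends on the point, so we need a majorant that does not depend on $g$. Fix $b_1\in(b,b_*)$ and $\chi\in\mathcal D_b$ with $\chi=1$ on $\{u\ge b_1\}$. Let $\chi_n$, $n\in\mathbb Z^N$, be the products of $\chi$ with the Fourier modes of a large cube containing $\overline\Omega$. Put $k=k_0+N+1$ and

$$Z_h=\sum_n(1+|n|)^{-k}|\Delta_h\psi[\chi_n]|.$$

By (4.4), $\|Z_h\|_{L^4}^4\lesssim|h|^q$. If $g\in\mathcal D_{b_1}$ and $\|g\|_{C^k}\le1$, its Fourier coefficients are $O((1+|n|)^{-k})$. Hence $|\Delta_h\psi[g](y)|\lesssim Z_h(y)$ whenever $y$ and $y+h$ have finite exit times.

We now estimate $|\{M>1/r\}|$ for small $r$, using (4.1). Since $M$ is bounded on $\{u\le b/2\}$, it suffices to consider $\Omega_t$ and $G$. Let $x\in G$ and $M(x)>1/r$. By Lemma 4.1(i), $\lambda/2<\ell(x)\le\lambda$ for one of the numbers $\lambda=2^{-j}r$, $j\ge0$.

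Let $y$ lie in the ball concentric with $B_x'$ of half its radius. Then $M(y)\gtrsim\eta/\lambda\ge r^{\kappa-1}$ and $t_*(y)\le t+1$. Lemma 4.2 provides $g\in\mathcal D_{b_1}$ with $\|g\|_{C^k}\le1$ and an index $i$ such that

$$|\partial_i\psi[g](y)|\ge t^{-C}\eta/\lambda.$$

Let $h_i$ be the $i$th coordinate vector multiplied by $t^{-C-2}\lambda$. Then $y+h_i\in B_x$, and Taylor's formula with Lemma 4.1(iii) gives

$$|\Delta_{h_i}\psi[g](y)|\ge\tfrac12t^{-2C-2}\eta.$$

Thus $\max_iZ_{h_i}(y)\ge\eta^2$ for small $r$. By (V) and Chebyshev's inequality, the points $x$ belonging to this $\lambda$ form a set of measure $O(\eta^{-8}\lambda^q)$. Summation over $\lambda$ gives

$$|\{M>1/r\}|\lesssim r^{q-8\kappa}+r^4.$$

Hence $d\ge q-8\kappa$, which is a contradiction for small $\kappa$. ∎

## 5. The rate of convergence

Let $p\in\Omega$ be a critical point of $u$. The symmetric matrix $H_p=-D^2u(p)$ has trace $f(p)/a^\dagger(p)>0$. Let $\lambda_1(p)$ be its largest eigenvalue and $\lambda_+(p)$ the sum of its positive eigenvalues. We define

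$$d_{\rm loc}=\min_p\frac{\lambda_+(p)}{\lambda_1(p)}\in[1,N].$$

A nondegenerate critical point that is not a maximum is called a saddle. The local volume estimates below are versions of the volume lemma of Bowen and Ruelle [4].

**Proposition 5.1.** *Under (1.2) we have $1\le d\le d_{\rm loc}$. If all critical points are nondegenerate and no streamline joins two saddles, then $d=d_{\rm loc}$.*

*Proof.* We will use the inequality

$$\int_\Omega M^q\lesssim\sum_{n\ge0}\int_{\Omega_n}\|D\Phi_n\|^q. \tag{5.1}$$

We first show $d\ge1$. Kozlovski's theorem [11] states that the topological entropy of a $C^\infty$ map $\Psi$ of a compact Riemannian manifold to itself equals

$$\lim_{n\to\infty}\frac1n\log\int\max_k\|\wedge^kD\Psi^n\|\,dx.$$

We regard $\Psi=\Phi_{-1}$ as a map of a large torus. The function $u$ increases strictly along its nonconstant orbits, so every invariant probability measure is carried by fixed points. By the variational principle the entropy is zero. A change of variables now gives, for every $\kappa>0$,

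$$\int_{\Omega_n}\|D\Phi_n\|\,dx=\int_\Omega\|\wedge^{N-1}D\Phi_{-n}\|\,dy\lesssim e^{\kappa n}.$$

By Hölder's inequality and (3.1), the series (5.1) converges for every $q<1$.

Next we show $d\le d_{\rm loc}$. Translate a critical point to $0$ and write $v(x)=Hx+w(x)$, where $|w(x)|\lesssim|x|^2$ and $\|Dw(x)\|\lesssim|x|$. Let $P_+$ be the projection onto the positive spectral subspace of $H$, let $k$ be its rank, and put $P_-=I-P_+$. For large $t$ let

$$U_t=\{x:|\Phi_s(x)|\le t^{-2}\text{ for }0\le s\le t\}.$$

On $U_t$, Gronwall's inequality gives $\|D\Phi_t-e^{tH}\|\le(e^{C/t}-1)e^{\lambda_1t}$ and $\|\wedge^kD\Phi_t\|\lesssim e^{\lambda_+t}$. In particular, $M\ge e^{\lambda_1t}/2$ there.

Let $\xi_\pm\in\mathcal R(P_\pm)$ with $|\xi_\pm|\le t^{-2}/4$. By the contraction principle, the equation

$$x(s)=e^{sH}\xi_-+e^{(s-t)H}\xi_++\int_0^se^{(s-s')H}P_-w(x(s'))\,ds'-\int_s^te^{(s-s')H}P_+w(x(s'))\,ds'$$

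has a solution on $[0,t]$ with $\sup|x(s)|\le t^{-2}$. Thus the image of the slice $U_t\cap\{P_-x=\xi_-\}$ under $P_+\Phi_t$ contains a $k$-dimensional ball of radius $t^{-2}/4$. The area formula and Fubini's theorem give $|U_t|\gtrsim t^{-2N}e^{-\lambda_+t}$. Hence $\int_\Omega M^q=\infty$ for $q>\lambda_+/\lambda_1$.

Finally, assume the additional hypotheses and let $q<d_{\rm loc}$. For small $\kappa$ choose disjoint closed balls $B_p\subset\Omega$ about the finitely many critical points, with $\|Dv-H_p\|\le\kappa$ on $B_p$.

Along orbits in $B_p$, both tangent vectors and differences of two orbits solve equations $\dot z=(H_p+O(\kappa))z$. These equations preserve the cone $|P_-z|\le|P_+z|$. Consider the points that remain in $B_p$ during $[0,t]$ and have a prescribed value of $P_-x$. On this set $P_+\Phi_t$ is therefore injective, with Jacobian at least $e^{(\lambda_+(p)-C\kappa)t}$. It follows that

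$$|\{x:\Phi_s(x)\in B_p\text{ for }0\le s\le t\}|\lesssim e^{-(\lambda_+(p)-C\kappa)t}. \tag{5.2}$$

Each saddle $p$ has a smaller ball $B_p'$ such that an orbit from $B_p'$ that leaves $B_p$ leaves $\Omega$ within a bounded further time. Otherwise a limit of first exit points would have its backward orbit in $B_p$ and its forward orbit in $\Omega$, and would lie on a streamline joining two saddles.

The balls about the maxima cannot be entered from outside. The time spent in $\Omega$ outside these balls and the balls $B_p'$ is bounded, since $u$ decreases there at a rate bounded below. Consequently there is a constant $t_0$ such that every $x\in\Omega_n$ has the following itinerary, for some integer $0\le j\le n$. During $[0,j)$ its orbit lies in the ball of a maximum $p$, and during $[j+t_0,n-t_0]$ it lies in the ball of a saddle $p'$. Either interval may be empty, and then the corresponding terms below are omitted.

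For a fixed itinerary,

$$\|D\Phi_n\|\lesssim e^{\lambda_1(p)j+\lambda_1(p')(n-j)+\kappa n}.$$

By Liouville's formula on $[0,j]$ and (5.2), the points with this itinerary have measure at most

$$Ce^{-\lambda_+(p)j-\lambda_+(p')(n-j)+C\kappa n}.$$

There are $O(n+1)$ itineraries, and the constants in the exponents do not depend on $\kappa$. Since $q<d_{\rm loc}$, the series (5.1) converges for small $\kappa$. ∎

We can now state the main result.

**Theorem 5.2.** *Assume (1.2), (1.5) and $\tau>1$. Let $d$, $\nu_*$ and $\gamma_*$ be given by (1.7) and (1.8), and let $0<b<b_*$. There are $\rho_0>0$ and a meagre linear subspace $\mathcal N_b\subset\mathcal D_b$ such that the following holds for all $e_0\in\mathcal D_b$ with $0<\|e_0\|<\rho_0$.*

*(i) Condition (1.6) holds for all $0<\nu<\nu_*$, and $E(\delta)=O(\delta^\gamma)$ for all $\gamma<\gamma_*$.*

*(ii) If $e_0\notin\mathcal N_b$, then (1.6) fails for all $\nu>\nu_*$, and $\limsup_{\delta\to0}\delta^{-\gamma}E(\delta)=\infty$ for all $\gamma>\gamma_*$.*

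*Moreover $5/13\le\gamma_*\le(4+N)/(12+N)<1/2$. We have $d=d_{\rm loc}$ if $N=2$, or if $N=3$, all critical points are nondegenerate and no streamline joins two saddles of the same index.*

*Proof.* Assertion (i) follows from Corollary 3.3, Proposition 4.3(i) and the inclusion $B^{\sigma'}_{2,\infty}\subset H^\sigma$ for $\sigma'>\sigma$.

Let $\mathcal N_b$ consist of those $g\in\mathcal D_b$ for which $\psi[g]\in B^\sigma_{2,\infty}$ with some rational $\sigma\in(d/2,2)$. This is a linear subspace, and it is meagre by Proposition 4.3(ii). Since $d/2<2$, Corollary 3.3 gives (ii).

The bounds for $\gamma_*$ follow from $1\le d\le N$. If some $H_p$ has exactly one positive eigenvalue, then $d_{\rm loc}=1$, and Proposition 5.1 gives $d=1$. Suppose that there is no such point. For $N=2$ all critical points are then nondegenerate maxima, and for $N=3$ all saddles have the same index. In both cases the last assertion of Proposition 5.1 applies. ∎

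The theorem makes no statement at $\gamma=\gamma_*$. By Corollary 3.3, that rate holds exactly when $\psi[e_0]\in B^{d/2}_{2,\infty}$.

## 6. An example

We show that in three dimensions one streamline joining two saddles can lower the exponent.

**Theorem 6.1.** *There are a smooth bounded domain $\Omega\subset\mathbb R^3$, a coefficient $a^\dagger$ and sources $f_\mu=f+\mu\tilde f$ that satisfy (1.2) for small $|\mu|$ and have the following properties. The solutions $u_\mu$ have the same five nondegenerate critical points. They coincide in a fixed neighbourhood of these points, on which $\tilde f=0$. Nevertheless*

$$d=\tfrac32,\quad\gamma_*=\tfrac{11}{27}\quad\text{for }\mu=0,\qquad\qquad d=2,\quad\gamma_*=\tfrac37\quad\text{for small }\mu\ne0.$$

*Proof.* Choose an even function $w\in C^\infty(\mathbb R)$ whose only critical points are $0$ and $\pm1$, with

$$w(s)=-\tfrac12s^2\quad(|s|\le\tfrac14),\qquad w(s)=w(1)+\tfrac12(|s|-1)^2\quad(|s|\ge\tfrac34).$$

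Then $w(s)\le s^2/2$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$. Put

$$W(x)=w(x_1-1)+\tfrac12x_2^2+(1-\chi(x_1))\,w(x_3)+\tfrac12\chi(x_1)x_3^2.$$

We have $\partial_1W>0$ for $0<x_1<1$, and $W$ has five critical points. At $(0,0,\pm1)$ and $(2,0,0)$ its Hessian is the identity. At $p=(0,0,0)$ and $p'=(1,0,0)$ it is $\operatorname{diag}(1,1,-1)$ and $\operatorname{diag}(-1,1,1)$, respectively.

For large $R$, the set $\Omega=\{W<R\}$ is a smooth bounded domain containing $[-3,3]^3$. Put $u=R-W$ and $a^\dagger=e^{kW}$. Since $\Delta W>0$ at the critical points,

$$f:=-\operatorname{div}(a^\dagger\nabla u)=a^\dagger\big(k|\nabla W|^2+\Delta W\big)$$

is positive on $\overline\Omega$ for large $k$. Here $v=\nabla W$ and $d_{\rm loc}=2$. The segment from $p$ to $p'$ is a streamline.

The flow is the product of $\dot x_2=x_2$ and a flow in the $(x_1,x_3)$-plane. The planar field is linear on the squares of half-side $1/4$ about its five zeros. While a streamline is in $\Omega$, its projection spends a bounded time outside these squares, and meets each square in at most one time interval. Over the squares the largest eigenvalue of $Dv$ is $1$. Therefore

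$$M\asymp e^{t_*}. \tag{6.1}$$

Consider initial points with

$$0<x_1<\tfrac14e^{-t/2},\qquad|x_2|<e^{-t},\qquad|x_3|<\tfrac14.$$

Until time $t/2$ we have $\dot x_1=x_1$ and $\dot x_3=-x_3$. Afterwards $x_1$ stays in $(0,1)$, and $|\dot x_3|\le|x_3|$ as long as $|x_3|\le1/4$. These orbits thus remain in $[0,1]\times[-1,1]\times[-\frac14,\frac14]$ until time $t$. Hence $|\Omega_t|\gtrsim e^{-3t/2}$.

Conversely, let $x\in\Omega_t$ with $t\ge2$. Then $|x_2|\lesssim e^{-t}$. Suppose that during $[0,t]$ its projected orbit spends the time $t_0$ in the square of a maximum of $u$, and the times $t_1,t_2$ in the two saddle squares. Then $t_0+t_1+t_2\ge t-C$.

The square of a maximum can only be occupied initially. The planar divergence is $2$ there and $0$ on the saddle squares. The points that stay in a saddle square for a time $t_i$ have area $O(e^{-t_i})$. Once the squares and the integer parts of all entrance and exit times are fixed, the projected initial points therefore have area at most

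$$Ce^{-2t_0-\max\{t_1,t_2\}}\lesssim e^{-t/2}.$$

There are at most $t^C$ such choices, so $|\Omega_t|\lesssim t^Ce^{-3t/2}$. Together with (6.1), the two volume bounds give $d=3/2$.

Now let $0\ne\beta\in C_c^\infty(1/3,2/3)$ be nonnegative, and let $\zeta\in C_c^\infty((-1,1)^2)$ equal one near the origin. Put

$$W_\mu=W+\mu\,\beta(x_1)\,x_3\,\zeta(x_2,x_3),\qquad u_\mu=R-W_\mu,\qquad f_\mu=\operatorname{div}(a^\dagger\nabla W_\mu).$$

For small $\mu$ we still have $f_\mu>0$, and $\partial_1W_\mu>0$ for $0<x_1<1$. The critical points and the boundary values are unchanged.

A streamline joining the two saddles would have to run from $p$ to $p'$. It would satisfy $x_3=0$ at $x_1=1/3$, and $x_2=x_3=0$ at $x_1=2/3$. For small $\mu$ it would stay near the $x_1$-axis between these planes, where

$$\dot x_3=(2\chi(x_1)-1)\,x_3+\mu\beta(x_1).$$

If $\mu\ne0$, variation of constants shows that $x_3$ cannot vanish at both ends. So there is no such streamline, and Proposition 5.1 gives $d=d_{\rm loc}=2$. ∎
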